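\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ER}{\operatorname{ER}_{g,\beta}}
\newcommand{\cvar}{\operatorname{CVaR}}
\newcommand{\evar}{\operatorname{EVaR}}
\newcommand{\newidea}[1]{\medskip\noindent\underline{\textbf{#1}}}
\newcommand{\secheader}[1]{\par\noindent\underline{#1}}

\begin{document}
\begin{frontmatter}

\title{Sample-Based Bounds for $g$-Entropic Risk Measures: A Proof by Markov's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Certifying an autonomous system from simulations requires bounds on the risk of a cost that is known only through samples. Akella, Dixit, Ahmadi, Burdick, and Ames gave such a bound for $g$-entropic risk measures, with confidence $1-(1-\epsilon)^N$ from $N$ samples. We prove their theorem in full by applying Markov's inequality once, to a variable built from the definition of the risk measure. The argument needs no scenario optimization, duality theorem, or stochastic ordering. It also treats all values of the optimization variables on one event, a point that the original argument leaves open. The sample requirement and the bounds for Conditional- and Entropic-Value-at-Risk follow directly.
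\end{abstract}

\begin{keyword}
Sampling Methods \sep Risk \sep Divergences \sep Verification
\end{keyword}
\end{frontmatter}

\section{Introduction}
A controller that performs well on average can still fail badly on rare occasions. Coherent risk measures~\cite{artzner} give weight to such failures, and the $g$-entropic measures of Ahmadi-Javid~\cite{aj} form a large family of them. This family contains Conditional-Value-at-Risk (CVaR) and Entropic-Value-at-Risk (EVaR).

In verification, however, the distribution of the cost is unknown, so its risk must be bounded from data. The main theorem of Akella et al.~\cite[Theorem 6]{akella} does this for $g$-entropic measures.\footnote{Numbering and comments refer to the April 2022 arXiv version of~\cite{akella}. We have not compared the journal version.} Its proof starts from the scenario theorem of Campi and Garatti~\cite{campi} and a resulting quantile bound~\cite{var}. It then passes through three statements about expectations and ends with a dual representation from~\cite{aj}.

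A second line of work goes back to Anderson~\cite{anderson}. There one bounds the distribution function from below and uses monotonicity of the risk measure in the stochastic order. This has been done for CVaR~\cite{thomas,vincent}, for quantile-based measures~\cite{snell}, and for monotone law-invariant measures~\cite{liang}. Section~\ref{sec:compare} compares both routes with ours.

\newidea{Motivating Questions:} Can the bound be read off from the definition of the risk measure? And since the bound is minimized over two parameters after the data are seen, why does this minimization cost no confidence?

\newidea{Our Contributions:} We give one short proof that answers both questions. The theorem is that of~\cite{akella}, and the ingredients are classical. The first step is Wilks' tolerance bound for the sample maximum~\cite{wilks}. The pointwise inequality we use is the usual weak-duality computation for divergences~\cite{bental,aj}. Our contribution is the order of the steps: we fix a density first and apply Markov's inequality to its Lagrangian integrand. This integrand is increasing in the cost, whereas the dual loss used in~\cite{akella} need not be.

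\newidea{Structure:}
\secheader{Section~\ref{sec:prelims} - Preliminaries:} Notation and definitions.
\secheader{Section~\ref{sec:main} - Bounding Risk Measures:} The theorem and its proof, the comparison with earlier arguments, and the cases of CVaR and EVaR.
\secheader{Section~\ref{sec:apps} - Verification and ``Good'' Decisions:} Two uses of the same argument.

\section{Preliminaries}
\label{sec:prelims}

\newidea{General Notation:} $X$ is a real random variable on $(\Omega,\mathcal F,\PP)$. The samples $x_1,\dots,x_N$ are independent copies of $X$, with joint law $\PP^N$ and maximum $m=\max_k x_k$. Under $\PP$ and its expectation $\E$, the samples are held fixed.

\newidea{Quantiles:} For $\epsilon\in[0,1]$, let $q=\inf\{y\in\R \mid \PP[X\le y]\ge1-\epsilon\}$, which may be infinite. Continuity of probability gives
\begin{equation}
\label{eq:q}
\PP[X<q]\le 1-\epsilon\le\PP[X\le q].
\end{equation}

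\newidea{Risk Measures:} Let $g:\R\to\R\cup\{\infty\}$ be closed and convex with $g(1)=0$, and let $\beta\ge0$. The conjugate of $g$ is $g^*(s)=\sup_{z\in\R}\{zs-g(z)\}$.

\begin{definition}[Adapted from Definition 5.1 in~\cite{aj}]
A random variable $Z$ is an \emph{admissible density} if $Z\ge0$, $\E[Z]=1$, and $\E[g(Z)]\le\beta$. The \emph{$g$-entropic risk} of $X$ is
\[
\ER(X)=\sup\{\E[ZX]\mid Z\text{ admissible}\}.
\]
\end{definition}

\section{A Direct Approach to Bounding $g$-Entropic Risk Measures}
\label{sec:main}

We work under the hypotheses of~\cite[Assumption 2]{akella}.

\begin{assumption}
\label{as}
The conjugate $g^*$ is real-valued, and $X\le\ell$ almost surely for some $\ell\in\R$. For each $\mu\in\R$ and $t>0$, the loss
\[
L(y,\mu,t)=t\left(\mu+g^*\left(\frac yt-\mu+\beta\right)\right)
\]
satisfies $L(X,\mu,t)\le u_b(\mu,t)$ almost surely, where $u_b(\mu,t)\in\R$. We write $\zeta_N^*(\mu,t)=\max_k L(x_k,\mu,t)$ for the value of the scenario program in~\cite{akella}.
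\end{assumption}

For admissible $Z$, the expectation $\E[ZX]$ exists in $[-\infty,\ell]$, and $g(Z)$ is integrable because $g\ge-g^*(0)$. Since $g^*$ is finite and convex, it is continuous, so the events in~\eqref{eq:strong} and~\eqref{eq:main} below are closed sets of samples.

\begin{problem}
Under Assumption~\ref{as}, bound $\ER(X)$ on a single event of high probability that serves every pair $(\mu,t)$.
\end{problem}

\subsection{Upper Bounding $g$-Entropic Risk Measures}

\begin{theorem}
\label{thm}
Let Assumption~\ref{as} hold and let $\epsilon\in[0,1]$. With probability at least $1-(1-\epsilon)^N$,
\begin{equation}
\label{eq:strong}
\ER(X)\le(1-\epsilon)L(m,\mu,t)+\epsilon\,u_b(\mu,t)\quad\text{for all }\mu\in\R,\ t>0.
\end{equation}
As $L(m,\mu,t)\le\zeta_N^*(\mu,t)$, this contains Theorem 6 of~\cite{akella}:
\begin{equation}
\label{eq:main}
\PP^N\Big[\ER(X)\le\inf_{t>0,\,\mu\in\R}\big\{(1-\epsilon)\zeta_N^*(\mu,t)+\epsilon\,u_b(\mu,t)\big\}\Big]\ge1-(1-\epsilon)^N.
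\end{equation}
\end{theorem}

\begin{proof}
By independence and~\eqref{eq:q}, $\PP^N[m<q]=\PP[X<q]^N\le(1-\epsilon)^N$. So fix samples with $m\ge q$, for which $\PP[X\le m]\ge1-\epsilon$.

Take any $\mu\in\R$, $t>0$, and admissible $Z$. Drop $(\mu,t)$ from the notation and set
\[
W=ZX-t\big(g(Z)-\beta Z+\mu(Z-1)\big).
\]
The term multiplying $t$ has mean $\E[g(Z)]-\beta\le0$, so $\E[ZX]\le\E[W]$. Whenever $y\ge X$, the sign of $Z$ and the definition of $g^*$ give
\[
W\le t\left(\mu+Z\left(\frac yt-\mu+\beta\right)-g(Z)\right)\le L(y).
\]
The choice $y=X$ shows that $u_b-W\ge0$ almost surely. The choice $y=m$ shows that $u_b-W\ge u_b-L(m)$ with probability at least $1-\epsilon$. Hence
\[
u_b-\E[ZX]\ \ge\ \E[u_b-W]\ \ge\ (1-\epsilon)\big(u_b-L(m)\big),
\]
by Markov's inequality if $u_b>L(m)$, and trivially otherwise. Rearranging and taking the supremum over $Z$ gives~\eqref{eq:strong}.
\end{proof}

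\begin{corollary}
\label{cor:N}
Let Assumption~\ref{as} hold, with $\epsilon\in(0,1)$ and $\gamma\in[0,1)$. If $N\ge\log(1-\gamma)/\log(1-\epsilon)$, then~\eqref{eq:strong} holds with probability at least $\gamma$.
\end{corollary}
\begin{proof}
The condition on $N$ says that $(1-\epsilon)^N\le1-\gamma$.
\end{proof}

The only requirement on the data is $m\ge q$, which does not involve $\mu$, $t$, $g$, $\beta$, or $u_b$. All five may therefore be chosen after sampling, subject to Assumption~\ref{as}, at no cost in confidence.

\subsection{Comparison with Earlier Arguments}
\label{sec:compare}

\newidea{Bounding the Dual Loss:} Lemma 1 of~\cite{akella} shows that, for each fixed $(\mu,t)$,
\begin{equation}
\label{eq:lemma}
\E[L(X,\mu,t)]\le(1-\epsilon)\zeta_N^*(\mu,t)+\epsilon\,u_b(\mu,t)
\end{equation}
with probability at least $1-(1-\epsilon)^N$. The proof there then minimizes both sides over $(\mu,t)$. This step needs a further argument, because the event~\eqref{eq:lemma} depends on $(\mu,t)$. Indeed, under Assumption~\ref{as} the events~\eqref{eq:lemma} may have empty intersection.

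\begin{example}
Let $g(z)=(z-1)^2/2$ on $\R$ and $\beta=0$, so that $g^*(s)=s+s^2/2$. Let $X$ be uniform on $\{-1,1\}$, let $N=1$ and $\epsilon=1/4$, and let $u_b(\mu,t)=\max_{y=\pm1}L(y,\mu,t)$. Whichever value $x_1$ takes, choose $t=1$ and $\mu=x_1+1$. Then
\[
L(y,\mu,t)=\zeta_1^*+\tfrac12(y-x_1)^2,\qquad \zeta_1^*=x_1+\tfrac12,\qquad u_b=\zeta_1^*+2.
\]
The left side of~\eqref{eq:lemma} is $\zeta_1^*+1$ and the right side is $\zeta_1^*+\frac12$.
\end{example}

The difficulty disappears when $g^*$ is nondecreasing, as it is for CVaR and EVaR, since then $m\ge q$ implies~\eqref{eq:lemma} for every pair. In general one can repair the argument by restricting $g$ to $[0,\infty)$, checking that the new conjugate is finite, nondecreasing, and at most $g^*$, and working with the new loss. Our proof needs neither this reduction nor the intermediate bound~\eqref{eq:lemma}.

\newidea{Bounding the Distribution:} The method of~\cite{anderson,snell,liang} can also be adapted to give~\eqref{eq:main}. When $m\ge q$, the law of $X$ is stochastically dominated by a two-point law on $m$ and $\ell_0=\operatorname{ess\,sup}X$. Three further steps are then needed. One shows that $\ER$ is law-invariant and respects the stochastic order, applies the dual bound to the two-point law, and shows that $L(\ell_0,\mu,t)\le u_b(\mu,t)$. Our proof keeps the pointwise inequality behind the dual bound and needs neither of the other two steps, because it never changes the law of $X$.

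\subsection{Specializing to CVaR and EVaR}

For $\alpha\in(0,1]$, both measures are $g$-entropic~\cite{aj}, with $g=\infty$ outside the stated domain:
\begin{align*}
\cvar_\alpha:&\quad g=0\text{ on }[0,1/\alpha], & g^*(s)&=\max\{s,0\}/\alpha, & \beta&=0,\\
\evar_\alpha:&\quad g(z)=z\ln z\text{ on }[0,\infty), & g^*(s)&=e^{s-1}, & \beta&=-\ln\alpha.
\end{align*}
Both conjugates are nondecreasing. So Assumption~\ref{as} holds with $u_b(\mu,t)=L(\ell,\mu,t)$, and $\zeta_N^*(\mu,t)=L(m,\mu,t)$. Evaluating the infimum in~\eqref{eq:main} puts Corollaries 3 and 4 of~\cite{akella} in the following form.

\begin{corollary}
\label{cor:closed}
Let $X\le\ell$ almost surely and let $\epsilon\in[0,1]$. With probability at least $1-(1-\epsilon)^N$, for all $\alpha\in(0,1]$,
\begin{align*}
\cvar_\alpha(X)&\le m+(\ell-m)\min\{1,\epsilon/\alpha\},\\
\evar_\alpha(X)&\le m+(\ell-m)\inf_{s>0}\frac1s\ln\frac{1-\epsilon+\epsilon e^s}{\alpha}.
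\end{align*}
\end{corollary}
\begin{proof}
Almost surely $m\le\ell$. On the event $q\le m\le\ell$ we minimize the right side of~\eqref{eq:strong}. For CVaR, with $c=t\mu$, it equals
\[
c+\frac{(1-\epsilon)\max\{m-c,0\}+\epsilon\max\{\ell-c,0\}}{\alpha}.
\]
This is nonincreasing for $c\le m$, affine on $[m,\ell]$, and increasing for $c\ge\ell$. Its minimum is therefore attained at $c=m$ or $c=\ell$.

For EVaR it equals $t(\mu+Ae^{-\mu-1})$, where $A=((1-\epsilon)e^{m/t}+\epsilon e^{\ell/t})/\alpha$. The minimum over $\mu$ is $t\ln A$. If $m<\ell$, substitute $s=(\ell-m)/t$. If $m=\ell$, let $t\to0$.
\end{proof}

\begin{remark}
The confidence in~\eqref{eq:main} cannot be raised in general. Let $\epsilon<p<1$, let $X$ be Bernoulli with mean $p$, and take $\ell=\alpha=1$, so that $\cvar_1(X)=p$. With probability $(1-p)^N$ every sample is zero, and the CVaR bound equals $\epsilon<p$. This probability tends to $(1-\epsilon)^N$ as $p\downarrow\epsilon$.
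\end{remark}

\section{Risk-Aware Verification and ``Good'' Decisions}
\label{sec:apps}

\newidea{Verification:} Suppose the robustness $R$ of a random trajectory satisfies $R\ge-a$. Corollaries~\ref{cor:N} and~\ref{cor:closed} with $X=-R$ and $\ell=a$ give the verification bounds of~\cite[Section 4]{akella}. They depend on the simulations only through the least robust trajectory.

\newidea{Decision Selection:} The guarantee for random search in~\cite[Section 5]{akella}, which also appears in~\cite{tempo}, needs only the first paragraph of our proof.

\begin{corollary}
Let $D$ have finite positive volume, let $r:D\to\R$ be measurable, and let $\epsilon\in[0,1]$. Draw $N$ points independently and uniformly from $D$. With probability at least $1-(1-\epsilon)^N$, the points whose reward $r$ exceeds every sampled reward fill at most a fraction $\epsilon$ of $D$.
\end{corollary}
\begin{proof}
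Let $X$ be the reward of a uniform point. The fraction in question is $\PP[X>m]$. By~\eqref{eq:q} it is at most $\epsilon$ when $m\ge q$, and $\PP^N[m<q]\le(1-\epsilon)^N$.
\end{proof}

\section{Conclusion}
The bound of Akella et al.\ rests on one event: some sample reaches the $(1-\epsilon)$-quantile. On that event, the definition of the conjugate and Markov's inequality bound the expected cost under every admissible density, for every choice of parameters. This proves the theorem under its original hypotheses and with its original confidence.

\end{document}
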